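# Learning Intersections and Boolean Combinations of Subsequence Languages with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The subsequence language $L(w)$ consists of the strings in which $w$ occurs as a subsequence. Finite unions of these languages are known to be learnable in polynomial time from membership and equivalence queries. We prove the same for finite intersections. We then show that mixing the Boolean operations makes learning hard, over any alphabet with at least two symbols. Complementing one member of an intersection, or intersecting a union with one subsequence language, makes learning with queries as hard as it is for DNF. For intersections with at least two complemented and two uncomplemented members, we determine the exponent up to a constant factor. If pseudorandom functions with polynomial-size formulas exist, then for every large fixed $k$, learning such a combination of $k$ strings of length at most $\ell$ takes time $\ell^{\Theta(k)}$, whatever hypotheses are used. Under the same assumption, this bound also holds for decision lists with $k$ subsequence tests, and for "at least $t$ of $k$ strings occur" when $3\le t\le k-2$.

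## 1 Introduction

For a finite set $H$ of strings, let $L(H)$ be the union and $I(H)$ the intersection of the languages $L(w)$ with $w\in H$. Write $\mathcal S^*$ for the class of unions and $\mathcal I^*$ for the class of intersections. Arbitrary Boolean combinations of subsequence languages are called piecewise testable languages.

Matsumoto and Shinohara [11] learned $\mathcal S^*$ in polynomial time from membership and equivalence queries. They left two questions: whether membership queries alone suffice, and whether intersections are learnable. Mousawi, San Pietro and Zilles [12] answered the first negatively. This paper answers the second, and asks what happens for other Boolean combinations.

One general method is already available. A Boolean combination of $k$ strings of length at most $\ell$ has a deterministic automaton with at most $(\ell+1)^k$ states, so Angluin's algorithm [2] learns it in time $\ell^{O(k)}$. The result of [11] removes $k$ from the exponent for unions. In the analogous problem for Boolean variables, $k$ can always be removed from the exponent. Indeed, any function of $k$ monotone terms is a polynomial over $GF(2)$ with at most $2^k$ monomials, and sparse polynomials are learnable [14]. For strings we find a different picture.

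In Section 3, we learn $\mathcal I^*$ in polynomial time (Theorem 3). This follows from an algorithm for all languages closed under taking subsequences, whose time is polynomial in their size as unions of products (Theorem 2). That representation is standard [1, 9]. Aristote [6] learns the complements of these languages in time polynomial in their minimal automata, which can be exponentially larger.

In Section 4, we prove two hardness results. The first shows that a single operation of a different kind makes the problem as hard as learning DNF with queries (Theorem 4). The second gives a condition on the combining function under which $k$ cannot be removed from the exponent, assuming pseudorandom functions with polynomial-size formulas (Theorem 5). It applies even to a union in which just one member is replaced by an intersection of three subsequence languages. Both results concern distribution-free learning.

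The closest earlier hardness result is by Angluin, Aspnes, Eisenstat and Kontorovich [4], for one subsequence language over a sufficiently large alphabet. It does not allow membership queries. Hardness with queries is known for richer classes, such as intersections of arbitrary automata [5] and regular expressions [7].

Three ideas in our proof of Theorem 5 come from earlier work. Subsequence tests simulate formulas in [4], and Lohrey [10] does this over two symbols by composing monotone maps. Checking repeated copies of an input is a device used in [5]. The use of pseudorandom functions goes back to Valiant [15]. What we add is a way for only $O(k)$ subsequence tests to single out encodings of $\ell^{\Omega(k)}$ messages, on which one further test computes an arbitrary formula.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet containing $0$ and $1$, and let $d=|\Sigma|$. The empty string is $\epsilon$. We write $u\le x$ if $u$ is a subsequence of $x$. This relation is decided by *greedy matching*: scan $x$ from the left, and match the next symbol of $u$ whenever it appears.

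Define
$$\mathcal C_{p,q}=\{\,I(A)-L(B) : |A|\le p,\ |B|\le q\,\},$$
where a subscript $*$ means that there is no bound. For $g:\{0,1\}^k\to\{0,1\}$, let $\mathcal S^g$ be the class of languages
$$\{\,x : g([w_1\le x],\dots,[w_k\le x])=1\,\},$$
where brackets denote truth values. The strings $w_i$ need not be distinct.

An *atom* is a language $c^?=\{\epsilon,c\}$ with $c\in\Sigma$, or a *star* $\Gamma^*$ with $\emptyset\ne\Gamma\subseteq\Sigma$. A *product* is a concatenation of zero or more atoms. The finite unions of products are exactly the languages closed under taking subsequences [1].

We use two learning models.

1. **Exact learning** [3]. A membership query asks whether a string belongs to the target. An equivalence query proposes a hypothesis and receives either "yes" or a string on which it differs from the target. Time is measured in the size of the target and the length $m$ of the longest counterexample.

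2. **Prediction with membership queries** [5]. The algorithm receives an error bound $\eta$, a bound on the number of strings defining the target, and a bound $\ell$ on their lengths. It may ask membership queries and draw labelled examples from an unknown distribution on strings of length at most $\ell$. It must then predict the label of a fresh example, without further queries, with error probability at most $\eta$. Polynomial time includes polynomial dependence on $1/\eta$. For explicit time bounds we take $\eta=1/3$.

Suppose an exact learner runs in time $t$ and its hypotheses can be evaluated in time $t$. Replacing equivalence queries by sampling gives a predictor with time polynomial in $t/\eta$ [3]. Hence our lower bounds for prediction also apply to exact learning, up to a constant factor in the exponent.

Theorem 5 uses the following assumption.

**Assumption P.** There are an integer $a\ge1$ and a keyed family $F_K:\{0,1\}^\lambda\to\{0,1\}$ with two properties. For large $\lambda$, each $F_K$ has a formula over $\wedge,\vee,\neg$ with at most $\lambda^a$ leaves. No probabilistic polynomial-time oracle algorithm distinguishes $F_K$, for a random key, from a random function with non-negligible advantage.

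Assumption P follows from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption [13].

## 3 Algorithms for Learning with Queries

The algorithm of [11] shrinks a positive example until it is one of the target strings. For an intersection we work with the complement, and grow an example until it is one of the target products.

Let the target be $D=P_1\cup\dots\cup P_n$, where each $P_j$ is a product of at most $\ell$ atoms. Suppose for now that we know a positive integer $N\ge\ell$.

We first show that one membership query decides whether a whole product $Q$ lies in $D$. Form a string $\langle Q\rangle$ by replacing each atom $c^?$ by $c$, and each star $\Gamma^*$ by $\gamma^{N+1}$, where $\gamma$ lists the symbols of $\Gamma$.

An *embedding* of $Q=B_1\cdots B_s$ into $P=A_1\cdots A_r$ is a nondecreasing map $\varphi$ such that $B_i\subseteq A_{\varphi(i)}$ for all $i$, and $\varphi(i)=\varphi(i+1)$ only if $A_{\varphi(i)}$ is a star. If an embedding exists, then clearly $Q\subseteq P$.

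**Lemma 1.** The following are equivalent: $Q\subseteq D$; $\langle Q\rangle\in D$; $Q$ embeds into some $P_j$.

*Proof.* It suffices to construct an embedding when $\langle Q\rangle\in P_j=A_1\cdots A_r$. Write $\langle Q\rangle=v_1\cdots v_r$ with $v_t\in A_t$. If $B_i=c^?$, let $\varphi(i)$ be the index of the factor containing the corresponding occurrence of $c$.

If $B_i=\Gamma^*$, consider the first symbols of its $N+1$ copies of $\gamma$. Two of them lie in the same factor $v_t$. This factor has length at least two and contains all of $\gamma$, so $A_t$ is a star containing $B_i$. Put $\varphi(i)=t$.

The map $\varphi$ is nondecreasing. If $\varphi(i)=\varphi(i+1)=t$, then $|v_t|\ge2$, so $A_t$ is a star. $\square$

We say that $Q$ *passes* if the membership query for $\langle Q\rangle$ returns "yes". The algorithm uses three operations.

- **Filling.** An *enlargement* replaces $c^?$ by $\{c\}^*$, or adds one symbol to a star. To fill an atom, first try to make it a star if it is not one. If it is now a star, try each missing symbol once. Keep an enlargement whenever the resulting product passes.
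- **Merging.** Replace two adjacent equal stars by one, until no such pair remains.
- **Insertion.** A *gap* is a place between two atoms or at an end of the product. Let $\Gamma$ and $\Gamma'$ be the symbol sets of the atoms to its left and right, taking the empty set where there is no star. A string $v$ of length one or two is *new* at this gap if $v\notin\Gamma^*\Gamma'^*$. To insert $v$, insert an atom $c^?$ for each of its symbols, in order.

An atom of $Q\subseteq D$ is *full* if no enlargement of it keeps $Q$ inside $D$. Filling makes an atom full using at most $d$ queries, because an enlargement that fails also fails in any larger product. For the same reason, a full atom stays full under all three operations.

Call $Q$ *tight* if $Q\subseteq D$, all its atoms are full, and no two adjacent atoms are equal stars.

**Lemma 2.** If $Q=B_1\cdots B_s$ is tight, then some $P_j$ has the form $R_0B_1R_1\cdots B_sR_s$, where the $R_i$ are products. In particular, $s\le\ell$.

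*Proof.* By Lemma 1, there is an embedding $\varphi$ of $Q$ into some $P_j=A_1\cdots A_r$. If $B_i\ne A_{\varphi(i)}$, then some enlargement of $B_i$ is still contained in $A_{\varphi(i)}$. The map $\varphi$ remains an embedding, contrary to fullness. Thus $B_i=A_{\varphi(i)}$ for all $i$. Since adjacent stars of $Q$ differ, $\varphi$ is injective. $\square$

**Lemma 3.** If $Q$ is tight and no insertion of a new string passes, then $Q=P_j$ as a language for some $j$.

*Proof.* Take $P_j$ from Lemma 2. Consider $R_i$, and let $\Gamma,\Gamma'$ belong to the corresponding gap of $Q$. Suppose some $y\in R_i$ is outside $\Gamma^*\Gamma'^*$. Then $y$ has a first symbol outside $\Gamma$, and at or after that position it has a symbol outside $\Gamma'$. These one or two positions form a new string $v\in R_i$. Inserting $v$ keeps $Q$ inside $P_j$, a contradiction.

Hence every $R_i$ is absorbed by its neighboring stars, and $P_j\subseteq Q$. The reverse inclusion is clear. $\square$

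These lemmas lead to the procedure in Figure 1.

```
Procedure Grow(x, N)
Input: a string x in D and a positive integer N.
begin
    Q := the product with one atom c? for each symbol c of x;
    fill every atom of Q, and merge;
    while Q has at most N atoms do
    begin
        if no insertion of a new string passes then return Q;
        perform one such insertion that passes;
        fill the inserted atoms, and merge;
    end;
    return "fail";
end
```
*Figure 1: The procedure Grow*

**Theorem 1.** For every $N\ge1$, Grow$(x,N)$ runs in time polynomial in $|x|,N,d$ and asks $O(d|x|+d^2N^2)$ membership queries. If $N\ge\ell$, it returns a product that contains $x$ and equals one of $P_1,\dots,P_n$.

*Proof.* We claim that each completed iteration increases the number of atoms. The two old neighbors of the gap are not equal stars, so they cannot merge with each other. If all inserted atoms merged into these neighbors, the inserted string would belong to $\Gamma^*\Gamma'^*$. This proves the claim, for any $N$.

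There are therefore at most $N+1$ iterations, each with $O(d^2N)$ queries. The initial filling uses at most $d|x|$ queries. Every query has length $O(dN(|x|+N))$.

If $N\ge\ell$, then $Q$ is tight and contains $x$ at each test of the loop condition. Lemma 2 excludes failure, and Lemma 3 identifies the output. $\square$

The algorithm in Figure 2 finds a suitable $N$ by doubling.

```
Procedure LEARN
begin
    for N := 1, 2, 4, ... do
    begin
        E := the empty union;
        repeat at most N + 1 times
        begin
            ask the equivalence query E;
            if the answer is "yes" then output E and halt;
            let x be the counterexample;
            if x is not in D then go on to the next N;
            Q := Grow(x, N);
            if Q = "fail" then go on to the next N;
            add Q to E;
        end;
    end;
end
```
*Figure 2: Learning a union of products*

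**Theorem 2.** LEARN exactly identifies every union of $n$ products, each with at most $\ell$ atoms, in time polynomial in $n,\ell,d,m$. With $s=\max(n,\ell,1)$, it asks $O(s)$ equivalence queries and $O(dms+d^2s^3)$ membership queries. It need not know $n$ or $\ell$.

*Proof.* Consider the first phase with $N\ge s$, if the algorithm reaches it. By Theorem 1 and induction, $E$ is always a union of target products. Each counterexample therefore lies in $D-E$, and Grow returns a target product not yet found. The phase succeeds within $n+1$ equivalence queries. Summing the bounds of Theorem 1 over the phases with $N<2s$ gives the result. $\square$

**Theorem 3.** The class $\mathcal I^*$ is exactly learnable in polynomial time from membership and equivalence queries, using only hypotheses in $\mathcal I^*$.

*Proof.* For a nonempty string $w=c_1\cdots c_r$, greedy matching shows that
$$\Sigma^*-L(w)=(\Sigma-\{c_1\})^*\,c_1^?\,(\Sigma-\{c_2\})^*\cdots c_{r-1}^?\,(\Sigma-\{c_r\})^*.$$
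Empty strings in $H$ can be discarded. Thus the complement of $I(H)$ is a union of at most $|H|$ products, each of size linear in the corresponding string. Run LEARN on this complement.

To keep the hypotheses in $\mathcal I^*$, replace each returned product $Q$ by $\Sigma^*-L(w)$, where $w$ is a shortest string outside $Q$. Treat $Q=\Sigma^*$ as a failure. Assigning each input symbol to the first available atom gives a deterministic automaton for $Q$ of linear size, so breadth-first search finds $w$. Once $N$ is large enough, $Q$ is a target product and the replacement changes nothing. The proof of Theorem 2 therefore applies. $\square$

## 4 Hardness Results on Learning with Queries

All target strings in this section are binary. Other symbols in a query do not affect its answer, so we may delete them and assume $\Sigma=\{0,1\}$.

We first show that one additional operation leads to DNF. The proof uses the familiar encoding of a variable by two positions. The point is to answer queries in which both positions, or neither, are occupied.

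**Theorem 4.** If any one of the classes of languages
$$L(u)-L(H),\qquad L(u)\cap L(H),\qquad I(H)-L(u),\qquad I(H)\cup L(u)$$
is predictable in polynomial time with membership queries, then so is DNF.

*Proof.* Encode $y\in\{0,1\}^n$ by $e(y)=e(y_1)\cdots e(y_n)$, where $e(1)=10010$ and $e(0)=01010$. For a string with exactly $3n$ zeros, write
$$x=\Big(\prod_{i=1}^n1^{A_i}\,0\,1^{B_i}\,0\,1^{C_i}\,0\Big)1^{Z}.$$
We also use $A_i,B_i,C_i$ to name these possibly empty runs of ones.

Given a DNF $\psi$, we construct a target of polynomial size whose value on $e(y)$ is $\psi(y)$ or its negation, according to the class. Every membership query will be answerable with at most one query to $\psi$. This suffices for the reduction. We may assume that no term contains complementary literals.

*The first two classes.* Let $u=0^{3n}$. Let $H_0$ contain $0^{3n+1}$ and the strings obtained from $0^{3n}$ by one of the following changes:

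- putting two ones in a single run;
- putting a one in both $A_i$ and $B_i$, for some $i$;
- putting a one at the end.

If $x\in L(u)-L(H_0)$, then $x$ has exactly $3n$ zeros, $A_i+B_i\le1$, $C_i\le1$ and $Z=0$. Hence $x$ is an encoding, or it has fewer than $2n$ ones.

For each term of $\psi$, form $t_1\cdots t_n$, where $t_i$ is $10010$, $01010$ or $1010$ according as $y_i$ occurs positively, negatively or not at all. This string has $2n$ ones. A matching into $e(y)$ must use all the ones of $e(y)$. Comparing the numbers of zeros before, between and after them shows that a matching exists exactly when $y$ satisfies the term.

Let $H$ consist of $H_0$ and these strings. Queries outside $L(u)-L(H_0)$ have answers independent of $\psi$. Inside this set, $x\in L(H)$ exactly when $x=e(y)$ with $\psi(y)=1$. Every encoding lies in this set.

*The last two classes.* Let $u=0^{3n+1}$. Let $H_1$ contain $(0010)^n$ and the strings $0^{3i-3}\,1\,0^{3n-3i+2}$ for $1\le i\le n$. Then $x\in I(H_1)-L(u)$ exactly when $x$ has $3n$ zeros, $C_i\ge1$ and $A_i+B_i\ge1$ for all $i$. Every encoding has this property. Fix such an $x$.

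For each clause of the CNF $\neg\psi$, form $s=(s_10)(s_20)\cdots(s_n0)\,0$ by the following table.

| Occurrence of $y_i$ | $s_i$ | Index $i$ *succeeds* if |
|---|---|---|
| positive | $10$ | $A_i\ge1$ |
| negative | $01$ | $B_i\ge1$ |
| none | $101$ | $A_i\ge1$ and $B_i\ge1$ |

Suppose greedy matching of $s_i0$ starts at the beginning of $A_i$. If $i$ succeeds, it ends at the beginning of $C_i$. Otherwise it ends just after the zero following $C_i$. If matching instead starts at or before the beginning of $C_{i-1}$, then in all three cases it ends at or before the beginning of $C_i$. Thus a zero remains for the last symbol of $s$ exactly when some index succeeds.

Let $H$ consist of $H_1$ and the clause strings. If $A_i,B_i\ge1$ for some $i$, then every clause string occurs in $x$. Otherwise put $y_i=[A_i\ge1]$; then $x\in I(H)$ exactly when $\psi(y)=0$. Queries outside $I(H_1)-L(u)$ have answers independent of $\psi$. $\square$

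Angluin and Kharitonov [5] proved that, if one-way functions secure against polynomial-size circuits exist, then DNF is predictable in polynomial time with membership queries only if it is so without them. Under that assumption, all four classes are as hard as predicting DNF from random examples.

The reduction above uses many strings. To obtain a lower bound for each fixed $k$, we need three lemmas. The first shows that four strings can enforce the entire format of an encoding. Put
$$\alpha_0=0011,\qquad\alpha_1=0101,\qquad\beta=00011,$$
and, for $r,M\ge1$, let
$$X=\{\,\alpha_{b_1}\beta^r\cdots\alpha_{b_M}\beta^r : b_1,\dots,b_M\in\{0,1\}\,\}.$$

**Lemma 4.** We have $X=I(\{u_0,u_1\})-L(\{v_0,v_1\})$, where
$$u_0=(001\beta^r)^M,\quad u_1=(011\beta^r)^M,\quad v_0=0^{(3r+2)M+1},\quad v_1=1^{(2r+2)M+1}.$$

*Proof.* Every string of $X$ contains $u_0,u_1$ and avoids $v_0,v_1$. Conversely, suppose $x$ does so. Then $x$ has exactly as many zeros as $u_0$ and as many ones as $u_1$. It is therefore obtained from $u_0$ by inserting ones, and from $u_1$ by inserting zeros.

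By the first description, $x$ has no run of more than three zeros. It has at most $rM$ runs of three zeros, each an unbroken run of $u_0$. By the second description, the $rM$ runs of three zeros in $u_1$ lie in distinct runs of $x$. Hence the runs $000$ of the three strings correspond in order.

Cut all three strings at these runs. The remaining pieces of $u_0$ and $u_1$ form pairs
$$(11,\,11),\qquad(001,\,011),\qquad(11001,\,11011).$$
The corresponding piece of $x$ contains both members of its pair. It has as many zeros as the first and as many ones as the second. The only possibilities are, respectively, $11$, $\alpha_b$ and $11\alpha_b$, with $b\in\{0,1\}$. Thus $x\in X$. $\square$

Next we describe what a single subsequence test can compute on $X$.

A *counting test* says that at least $\theta$ literals in a given nonempty list are true. Constant tests are allowed, by choosing $\theta$ suitably. An *ordered formula* is a binary $\wedge,\vee$ formula whose leaves are counting tests, and in which variable indices strictly increase from left to right. By De Morgan's laws, the negation of an ordered formula is again an ordered formula.

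An *ordered program* on $y_1,\dots,y_N$ has linearly ordered state sets $Q_0,\dots,Q_N$, with $|Q_0|=1$ and $Q_N=\{0<1\}$. Its transitions $\delta_t:Q_{t-1}\times\{0,1\}\to Q_t$ satisfy
$$q<q'\ \Longrightarrow\ \delta_t(q,b)\le\delta_t(q',b')\quad\text{for all }b,b'.\tag{1}$$
Step $t$ reads $y_t$, and the final state is the output. The *width* is $\max_t|Q_t|$.

**Lemma 5.** An ordered formula on $y_1,\dots,y_N$ has an ordered program of width at most $N+1$.

*Proof.* We show by induction that a formula using $v$ variables has a program of width at most $v+1$ on those variables. Unused variables are then skipped by identity transitions.

For a counting test, keep the number of true literals, and apply the threshold in the last transition. A count increases by at most one, so (1) holds.

For $F\wedge G$, run the program for $F$. Identify its output $1$ with the initial state of the program for $G$. Keep its output $0$ as an extra state below all states of that program, and send this extra state to $0$ in the last transition. Condition (1) is preserved, and the width for $G$ grows by one. Since $F$ uses at least one variable, the bound follows. For $F\vee G$, use an extra state at the top. $\square$

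Given $N$ and $w$, take $r=6w$ and $M=N(r+1)$ in the definition of $X$. For $x\in X$, define $y(x)\in\{0,1\}^N$ by $y(x)_t=b_{(t-1)(r+1)+1}$.

**Lemma 6.** From an ordered program on $N$ variables of width at most $w$, one can construct in polynomial time a binary string $u$ of length $O(Nw^2)$ such that, for every $x\in X$, we have $u\le x$ exactly when the program outputs $1$ on $y(x)$.

*Proof.* We build $u$ from *blocks* $01$, $001$, $0001$ and $0011$. In greedy matching, reading $\beta$ completes the current block and does not enter the next one. Reading $\alpha_b\beta^r$ from the start of a block therefore completes $r+e$ blocks, where $e$ is the number completed during $\alpha_b$. Direct inspection gives the following values.

| Next block or blocks | $0001$ | $001$ | $0011$ | $01,\ 01$ |
|---|---|---|---|---|
| $e$ | $0$ | $1$ | $1-b$ | $1+b$ |

Arrange blocks in *rows* of $r$ blocks, with positions $0,\dots,r-1$. One factor $\alpha_b\beta^r$ moves the matching from position $z$ of a row to position $z+e$ of the next row.

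Number each state set from $0$ in its order. For step $t$ of the program, we use one reading row, $r$ moving rows, and then $3w$ filler blocks $01$. We maintain the invariant that state $q$ corresponds to position $3q$ of the reading row.

*The reading row.* If $\delta_t(q,0)\ge\delta_t(q,1)$, put $0011$ at position $3q$. Put $01$ at all other positions. After this row, each pair $i=(q,b)$ has its own position $z_i\in\{3q,3q+1,3q+2\}$. Define its destination by
$$\tau_i=3w+3\delta_t(q,b).$$
Then $z_i<\tau_i<r$. By (1) and the choice of blocks, $z_i<z_{i'}$ implies $\tau_i\le\tau_{i'}$.

*The moving rows.* In moving row $j$, for $0\le j<r$, put $001$ at every position $z_i+j$ with $z_i+j<\tau_i$. Put $0001$ elsewhere. We claim that pair $i$ is at position $\min(z_i+j,\tau_i)$ after $j$ moving rows.

A pair that has not reached its destination advances by one. Suppose pair $i'$ has reached its destination but meets a block $001$. Then $\tau_{i'}=z_i+j<\tau_i$ for some $i$. This forces $z_{i'}<z_i$, and hence
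$$\tau_{i'}\le z_{i'}+j<z_i+j,$$
a contradiction. The claim follows by induction.

After the last moving row, the matching is $\tau_i$ blocks beyond the rows of this step. Allowing for the $3w$ filler blocks, this is position $3\delta_t(q,b)$ of the next reading row.

Let $u$ consist of the blocks for all $N$ steps, followed by one block $01$. Apply the analysis to the longer string $u\,0101$. For output $0$, matching stops just before the last block of $u$. For output $1$, it completes three more blocks, and thus all of $u$. The number of blocks is $O(Nw^2)$. $\square$

We can now state the condition on the combining function. Say that $g$ has a *$(p,q)$-lock* if substituting constants and identifying variables produces a function $h(z;t_1,\dots,t_{p+q})$ with the following property:
$$h(0;t)\ne h(1;t)\quad\text{for exactly one vector }t=t^*,$$
and $t^*$ has $p$ ones and $q$ zeros. Thus the value of $z$ is visible only when all other inputs take prescribed values.

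**Theorem 5.** Under Assumption P, there is a constant $c>0$ with the following property. If a fixed function $g$ has a $(p,q)$-lock with $p,q\ge2$ and $p+q\ge7$, then $\mathcal S^g$ cannot be predicted with membership queries in time $O(\ell^{c(p+q)})$.

*Proof.* Put $\kappa=\lfloor(p+q-4)/3\rfloor$, so that $\kappa\ge(p+q)/9$. Let $\lambda$ be large, and set
$$T=2(\lambda+1)\lambda^a,\qquad N=T\kappa\lambda,\qquad w=N+1.$$
We use the set $X$ of Lemma 6 for these parameters. Divide the $N$ variables into $T$ consecutive *copies*, each consisting of $\kappa$ fields of $\lambda$ bits. Let $W_{j,i}$ be the number of ones in field $i$ of copy $j$.

*Checking the copies.* For each $i\le\kappa$, consider the three checks
$$\bigwedge_{j<T,\ j\text{ odd}}[W_{j,i}\ge W_{j+1,i}],\qquad
\bigwedge_{j<T,\ j\text{ even}}[W_{j,i}\ge W_{j+1,i}],\qquad
[W_{T,i}\ge W_{1,i}].$$
Each comparison is a counting test with threshold $\lambda$, applied to the bits of one field and the negated bits of the other. Hence each check is an ordered formula. All $3\kappa$ checks hold exactly when $W_{j,i}$ is independent of $j$ for every $i$.

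Call $x$ *valid* if $x\in X$ and $y(x)$ satisfies these checks. Its *message* is
$$\mu(x)=(W_{1,1},\dots,W_{1,\kappa})\in\{0,\dots,\lambda\}^\kappa.$$

Assign the strings $u_0,u_1$ of Lemma 4 to two coordinates where $t^*$ is $1$, and $v_0,v_1$ to two where it is $0$. Distribute the checks among the other coordinates, repeating checks if necessary. Where $t^*$ is $1$, use the string that Lemmas 5 and 6 give for the check. Where it is $0$, use the string for the negated check.

Let $t(x)$ be the vector of these $p+q$ subsequence tests. For every binary string $x$,
$$t(x)=t^*\quad\Longleftrightarrow\quad x\text{ is valid}.\tag{2}$$
These strings are constructible in polynomial time and do not depend on a key.

*The secret string.* Write each coordinate of a message $\mu$ with $\lceil\log_2(\lambda+1)\rceil$ bits, and pad with zeros to obtain $\bar\mu\in\{0,1\}^\lambda$. This is an injective encoding for large $\lambda$.

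Take a formula for $F_K$ with negations only at its at most $\lambda^a$ leaves. On $\bar\mu$, each leaf is constant or a function of one coordinate $\mu_i$. It is therefore a constant test or a disjunction of at most $\lambda+1$ expressions
$$[\mu_i\ge v]\wedge[\mu_i\le v].$$
Substituting these expressions gives a formula with at most $T$ counting tests. Let the $j$th test from the left read its field in copy $j$. The result is an ordered formula. Lemmas 5 and 6 give a string $u_K$ such that
$$[u_K\le x]=F_K(\overline{\mu(x)})\quad\text{for every valid }x.\tag{3}$$
Assign $u_K$ to the input $z$.

*The target.* All strings constructed so far, and all strings in $X$, have length $O(N^3)$. For large $\lambda$ this is at most $\ell_0=\lfloor\ell/2\rfloor$, where $\ell=\lambda^{3a+7}$. Give identified inputs of $g$ the same string. Give constant inputs $1$ the string $\epsilon$, and constant inputs $0$ the string $(01)^{\ell_0}$. This defines a target in $\mathcal S^g$ with strings of length at most $\ell$.

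The label of any string $x$ can be computed with at most one call to $F_K$:

1. If $(01)^{\ell_0}\le x$, then every target string occurs in $x$, and the label is $g(1,\dots,1)$.
2. Otherwise, if $t(x)\ne t^*$, the label is $h(0;t(x))$.
3. Otherwise, by (2) and (3), it is $h(F_K(\overline{\mu(x)});t^*)$.

Valid strings are too short for the first case. To draw an example, choose $\mu$ uniformly, write $1^{\mu_i}0^{\lambda-\mu_i}$ in field $i$ of every copy, and set all unused bits $b_j$ to zero.

*The distinguisher.* Put $c=1/(18(3a+7))$. A predictor with time $O(\ell^{c(p+q)})$ has time $O(\lambda^{\kappa/2})$. Given an oracle, run this predictor for at most that many steps, using the oracle in place of $F_K$ in the three rules above. Accept if its prediction is correct. For fixed $g$, this takes time polynomial in $\lambda$.

With oracle $F_K$, we accept with probability at least $2/3$. With a random oracle, the probability that the fresh message occurred in an earlier oracle call is $O(\lambda^{\kappa/2})/(\lambda+1)^\kappa=o(1)$. Otherwise its label is an unbiased bit independent of the predictor's view, since $h(0;t^*)\ne h(1;t^*)$. We then accept with probability at most $1/2+o(1)$. This contradicts Assumption P. $\square$

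**Corollary 1.** Under Assumption P, for all sufficiently large fixed $k$, the time needed to predict each of the following classes with membership queries is $\ell^{\Theta(k)}$. The constants in the exponent do not depend on $k,p,q,t$.

1. The class $\mathcal C_{p,q}$, where $p,q\ge2$ and $p+q=k$.
2. The languages $L(H)\cup I(G)$ with $|H|\le k-3$ and $|G|\le3$; likewise the languages $I(H)\cap L(G)$.
3. The languages "at least $t$ of $w_1,\dots,w_k$ occur", where $3\le t\le k-2$.
4. Decision lists with $k$ subsequence tests; likewise decision trees of depth $k$ over subsequence tests.

*Proof.* In case 1, choose $z$ from the larger of the two groups of literals. This gives a $(p-1,q)$-lock or a $(p,q-1)$-lock. In case 2, choose $z$ from $G$, obtaining a $(2,k-3)$-lock or a $(k-3,2)$-lock.

In case 3, suppose $t\le k/2$. Set $t-3$ inputs to $1$ and leave three inputs unchanged. Divide the other $k-t$ inputs into $\lfloor(k-t)/3\rfloor$ groups of size at least three, and identify the inputs within each group. This gives the first function of case 2 with $\Omega(k)$ inputs. If $t>k/2$, set $k-t-2$ inputs to $0$, leave three unchanged, and group the other $t-1$ in the same way. This gives the second function of case 2.

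The classes in case 4 contain those in case 1. All lower bounds now follow from Theorem 5.

For the upper bounds, the positions reached by $k$ greedy matchings give an automaton with at most $(\ell+1)^k$ states. Such an automaton is learnable in time polynomial in its size and the counterexample length [2]. This covers all classes except trees. The characteristic function of a tree of depth $k$ is a sum of at most $2^k$ such functions, one per accepting leaf. It thus has a multiplicity automaton over $GF(2)$ of size at most $2^k(\ell+1)^k$. These automata are also learnable in time polynomial in their size and the counterexample length [8]. $\square$

## 5 Conclusion

Intersections of subsequence languages, like unions, are learnable with queries in polynomial time. For the mixed classes in Corollary 1, general automaton learning is optimal up to a constant factor in the exponent, under Assumption P. Figure 3 collects the results.

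| Class | Learning with queries | Reference |
|---|---|---|
| Unions | polynomial | [11] |
| Intersections | polynomial | Theorem 3 |
| Unions of products | polynomial | Theorem 2 |
| $\mathcal C_{1,*}$ and $\mathcal C_{*,1}$ | as hard as DNF with queries | Theorem 4 |
| $L(u)\cap L(H)$ and $L(u)\cup I(H)$ | as hard as DNF with queries | Theorem 4 |
| $\mathcal C_{p,q}$, with $p,q\ge2$ and $p+q=k$ | $\ell^{\Theta(k)}$ | Corollary 1 |
| At least $t$ of $k$, with $3\le t\le k-2$ | $\ell^{\Theta(k)}$ | Corollary 1 |
| Decision trees of depth $k$ | $\ell^{\Theta(k)}$ | Corollary 1 |

*Figure 3: Summary. In the last three rows, $k$ is a large constant and the lower bounds use Assumption P.*

These results do not classify every Boolean combination. Theorem 4 does not exclude time $f(k)\,\ell^{O(1)}$ for $\mathcal C_{1,k}$ or $\mathcal C_{k,1}$. We also leave open the thresholds $t=2$ and $t=k-1$, and the class $L(H)\cup(L(u)\cap L(v))$.
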